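\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[sort,compress]{cite}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\begin{document}

\title{{\huge A Data-Rate Theorem for Deterministic Average Consensus on Time-Varying Digraphs with Unlabeled Links}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surplus-based algorithms compute the average on every jointly strongly connected dynamic digraph, but they exchange real numbers. We determine how short the messages can be, up to an additive constant, when the agents are deterministic, the links are unlabeled, and no bound on the connectivity period is known. For $n$ finite-state agents with inputs in $[0,1]$, any fixed asymptotic error below the trivial value $1/2$ requires $\log_2 n-O(1)$ bits per message. This holds even if the agents have identifiers, individual programs, arbitrarily large finite memories, knowledge of $n$ and of their out-degrees, and unlimited time. The bound extends to finite-memory agents with time-varying rules if convergence must be uniform in the starting time. It extends to agents with unrestricted memory if the intervals needed for strong connectivity may be unbounded. Conversely, we give a surplus-based algorithm, for agents that know $n$ and are numbered $1,\ldots,n$, which attains any prescribed positive accuracy in all three settings at a rate below $\log_2 n+2$ bits.
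\end{abstract}

\section{Introduction}

In the average consensus problem, each of $n$ agents holds a number $x_i$, and all of them must approach $x_a:=(x_1+\cdots+x_n)/n$ by exchanging messages with their current neighbors. Cai and Ishii \cite{CI13} showed that very little connectivity is needed. With one nonnegative ``surplus'' variable per agent, uniform average consensus is achieved on every jointly strongly connected dynamic digraph. The digraphs need not be balanced, and the agents need not know how long it takes for their union to become strongly connected.

The messages in \cite{CI13} are real numbers. Over digital links, one must ask how many bits a message needs if the same tolerance of topology changes is to be kept. Existing results suggest that a constant might do. One bit suffices on fixed undirected graphs \cite{LFXZ11}. Constant alphabets also suffice on classes of time-varying undirected graphs, when the two ends of each link maintain an encoder and a decoder for that link \cite{LX11,Ols14}. One-bit broadcasts even support global computation in anonymous networks that are connected at every step \cite{BDV26}. Moreover, counting the bits that cross a cut cannot exclude a small rate, since convergence may take arbitrarily long.

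Our main result is that the required rate is $\log_2 n$, up to an additive constant. We consider deterministic agents and unlabeled links, so an address must be paid for as part of the message. Suppose that finite-state agents, using an alphabet of $M$ symbols, achieve asymptotic error at most $\varepsilon<1/2$ for binary inputs on all jointly strongly connected digraphs. We prove that
\begin{equation}\label{eq:main}
M\ \geq\ \frac{(1-2\varepsilon)n-3}{6}.
\end{equation}
The same bound holds for finite-memory agents with time-varying rules, under a uniformity requirement modeled on \cite{CI13}. It holds with no restriction on memory if the algorithm must tolerate unbounded connectivity intervals. In these settings an alphabet of size $o(n)$ is, in the worst case, asymptotically no better than announcing $1/2$ without communicating. In the other direction, $4n-2$ symbols suffice for numbered agents that know $n$.

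We know of no earlier lower bound on the message length for averaging that grows with $n$ while allowing both identifiers and unlimited time. The impossibility results and memory bounds in \cite{HOT11,PD24} concern anonymous agents. In our setting the agents may all be different, and each may have enough memory to store every input. If messages are unrestricted, unbounded delays are no obstacle even for anonymous agents that know their out-degrees \cite{Vig24}. Randomized algorithms, such as the one in \cite{CL18}, are outside our scope.

The closest idea is due to Wang and Zuck \cite{WZ89}, who bounded what a finite alphabet can convey over a channel that duplicates and reorders messages. Our links deliver each message once and at once, so old symbols have to be stored in the agents themselves. The difficulty is that no agent can be set aside forever: each must keep receiving and keep being heard. We show that $O(M)$ agents can be made to regenerate a set of symbols indefinitely, and that everything the other agents say can be filtered into that set. The proof passes through a variant of the immediate observation model of \cite{AAER07}, and one step resembles the locking argument of \cite{BB75}.

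Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:alg} gives the algorithm. The data-rate theorem is stated and proved in Section~\ref{sec:result}. Section~\ref{sec:example} contains an example, and Section~\ref{sec:concl} concludes.

\section{Data-Rate Problem}\label{sec:problem}

Let $\mathcal V=\{1,\ldots,n\}$, $n\geq2$. A \emph{dynamic digraph} is a sequence $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, $k\geq0$, without self-loops, where $(j,i)\in\mathcal E(k)$ means that $j$ transmits to $i$ at time $k$. It is \emph{jointly strongly connected} if, for some \emph{period} $K$, the union of any $K$ consecutive digraphs is strongly connected. It is \emph{recurrently strongly connected} if the edges that occur infinitely often form a strongly connected digraph. The first property implies the second.

Fix an alphabet $\Sigma$ of $M$ symbols; the \emph{data rate} is $\log_2M$. If silence is an option, it counts as a symbol. At time $k$, every agent learns its out-degree, sends a symbol to its out-neighbors, and receives the multiset of symbols sent by its in-neighbors. Links are \emph{unlabeled}: neither end is told who is at the other end. This is the information used by the algorithm of \cite{CI13} when each agent weights its neighbors equally.

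The \emph{view} of an agent at time $k$ consists of its input and of the out-degrees and multisets it observed at times $0,\ldots,k-1$. An \emph{algorithm} specifies two maps for each agent $i$. One gives the symbol to be sent, as a function of the view and the current out-degree. The other gives an estimate $y_i(k)\in\mathbb R$, as a function of the view. These maps are arbitrary and may depend on $i$ and $n$.

An algorithm has \emph{finite memory} if each agent replaces its view by a state in a finite set, of any size. The initial state is a function of the input. The rules for the symbol, the estimate and the next state may depend on $k$. If they do not, the algorithm is \emph{finite-state}.

\begin{defn}\label{def:cons}
Fix a set of admissible inputs, either $\{0,1\}^n$ or $[0,1]^n$. An algorithm achieves \emph{$\varepsilon$-average consensus} on $\mathcal G$ if, for every admissible input and every $i$,
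\[
\limsup_{k\to\infty}|y_i(k)-x_a|\leq\varepsilon .
\]
It does so \emph{uniformly} if for every $\varepsilon'>\varepsilon$ there is $k_1$ with the following property. For every $k_0$, every admissible input, and every dynamic digraph that agrees with $\mathcal G$ from time $k_0$ on, we have $|y_i(k)-x_a|\leq\varepsilon'$ for all $i$ and all $k\geq k_0+k_1$.
\end{defn}

Uniformity adapts \cite[Definition~1]{CI13} to general algorithms: the convergence time is bounded independently of the starting time and of the state reached by then. We study three settings.
\begin{description}
\item[(S1)] The algorithm is finite-state and must succeed on every jointly strongly connected digraph.
\item[(S2)] The algorithm has finite memory and must succeed uniformly on every jointly strongly connected digraph.
\item[(S3)] The algorithm is arbitrary and must succeed on every recurrently strongly connected digraph.
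\end{description}

\emph{Problem:} In each setting, find the least data rate that permits $\varepsilon$-average consensus.

\section{Surplus-Based Averaging Algorithm with Short Messages}\label{sec:alg}

The algorithm has two parts. The first passes one bit at a time around the virtual ring $1,2,\ldots,n,1$, using the familiar device of modular sequence numbers. The second uses these bits to move nonnegative surplus, in the spirit of \cite{CI13}. Agent $i$ knows $i$ and $n$.

A \emph{token} consists of a number $c\geq0$ and a bit. Agent $i$ stores the token $(c_i,\beta_i)$ with the highest number it knows, initially $(0,0)$, and always sends
\[
\big(c_i \bmod (2n-1),\ \beta_i\big).
\]
Thus $M=4n-2$. The agent decodes each received residue as the unique matching integer in $[c_i-n+1,c_i+n-1]$, and keeps the highest token. If then $c_i+1\equiv i\pmod n$, it \emph{issues} token $c_i+1$ and stores it.

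The tokens $1,2,\ldots$ are grouped into \emph{cycles} of $2n$ tokens, and the cycles into \emph{stages} of $n$ cycles. In stage $m=0,1,\ldots$ let $\delta=2^{-m}$. Agent $i$ starts with estimate $y_i=0$ and surplus $s_i=x_i\in[0,1]$. When it issues a token, it acts as follows, where $\beta$ is the bit of the preceding token.
\begin{itemize}
\item In the first half of a cycle, it adds $(i-1)\delta\beta$ to $s_i$. If now $s_i\geq i\delta$, it subtracts $i\delta$ from $s_i$ and issues the bit $1$. Otherwise it issues the bit $0$.
\item In the second half of a cycle, it adds $\delta\beta$ to $y_i$ and issues the bit $\beta$.
\end{itemize}

\begin{lem}\label{lem:alg}
The algorithm has the following properties.
\begin{description}
\item[(i)] All tokens are decoded correctly.
\item[(ii)] On a recurrently strongly connected digraph, every token is eventually issued. While the digraph is jointly strongly connected with period $K$, a stage lasts at most $2n^3K$ steps.
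\item[(iii)] From the end of stage $m$ on, $0\leq x_a-y_i\leq(n+1)2^{-m-1}$ for all $i$.
\end{description}
\end{lem}

\emph{Proof.} (i) Suppose that decoding has been correct so far. Then tokens have been issued in order, each once. Let $c^*$ be the highest token number. If $c^*\geq n$, every agent has issued one of the last $n$ tokens. If $c^*<n$, we have $c_i\geq0>c^*-n$. In both cases $c^*-n<c_i\leq c^*$ for all $i$. Hence $|c_i-c_j|\leq n-1$, and the next decoding is correct.

(ii) Until a new token is issued, the set of agents that know token $c^*$ grows in every interval whose union digraph is strongly connected. After at most $n-1$ such intervals it contains the next issuer. A stage has $2n^2$ tokens.

(iii) Surpluses remain nonnegative. Within a cycle, the amount $i\delta$ given up by an agent $i<n$ is added to $s_{i+1}$, and the amount $n\delta$ given up by agent $n$ raises every estimate by $\delta$. At the end of each cycle the estimates therefore have a common value $y$, and
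\begin{equation}\label{eq:inv}
ny+\sum_i s_i=nx_a .
\end{equation}
One cycle replaces $s_i$ by a value at most $\max\{s_i-\delta,\,i\delta\}$. So if $s_i\leq2i\delta$ at the start of a stage, then $s_i\leq i\delta$ at its end. The hypothesis holds in stage $0$, and hence in every stage. Now (\ref{eq:inv}) gives the bound at the end of stage $m$. Afterwards the estimates do not decrease, and by (\ref{eq:inv}) they never exceed $x_a$. \hfill$\blacksquare$

\section{Data-Rate Result and Proof}\label{sec:result}

\begin{thm}\label{thm:rate}
Let $0\leq\varepsilon<1/2$, and consider any of the settings (S1)--(S3).
\begin{description}
\item[(i)] Every algorithm that achieves $\varepsilon$-average consensus for binary inputs satisfies (\ref{eq:main}). This remains true if success is required only on digraphs whose in-degrees and out-degrees are always at most one.
\item[(ii)] With $M=4n-2$, one can achieve $\varepsilon=0$ for binary inputs, and any $\varepsilon>0$ for inputs in $[0,1]$. In (S3) one can also achieve $\varepsilon=0$ for inputs in $[0,1]$.
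\end{description}
\end{thm}

In particular, for $n\geq12$ the least data rate for exact averaging of binary inputs lies between $\log_2n-3$ and $\log_2n+2$.

The qualifications in (S1)--(S3) are needed, as a one-bit algorithm for binary inputs shows. Divide time into windows of growing length, assigned cyclically to the agents. During a window of agent $j$, an agent sends $1$ exactly when it knows that $x_j=1$. On a jointly strongly connected digraph, everyone eventually learns which inputs equal $1$. This algorithm has finite memory. However, its rules vary with time, its convergence is not uniform, and it relies on a finite period. If $K$ is known, windows of length $nK$ make it finite-state. Unlabeled links are needed as well: if both ends of each link knew each other, long messages could be sent over it bit by bit.

The lower bound follows from a statement that does not mention averages.

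\begin{thm}\label{thm:hide}
Consider any algorithm with $M$ symbols, and let $n\geq6M+4$. There are a set $F$ of at most $6M+3$ agents, binary inputs for these agents, and an agent $i_*\in F$ with the following property. For each $x\in\{0,1\}^n$ that extends the inputs on $F$, there is a recurrently strongly connected digraph $\mathcal G^x$, with in-degrees and out-degrees at most one, such that the view of $i_*$ at every time is the same for all these $x$.
\end{thm}

Hence any function of binary inputs that can be computed in the limit in setting (S3) becomes constant when at most $6M+3$ inputs are suitably fixed. Majority voting, for example, needs $M\geq(n-6)/12$. In contrast, two symbols suffice to agree on the maximum of binary inputs. We first derive Theorem~\ref{thm:rate}, and then prove Theorem~\ref{thm:hide}.

\emph{Proof of Theorem~\ref{thm:rate}.} (Sufficiency) Lemma~\ref{lem:alg} gives the claim for (S3). For (S1) and (S2), round the inputs down to multiples of $2^{-m}$, and stop issuing tokens after stage $m$. The algorithm is then finite-state, and its final error is at most $2^{-m}+(n+1)2^{-m-1}$. For binary inputs, choose $m$ with $(n+1)2^{-m-1}<1/n$ and report $\lceil ny_i\rceil/n$, which eventually equals $x_a$. The time bound in Lemma~\ref{lem:alg}(ii) holds after any past topology, so convergence is uniform.

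(Necessity) Suppose that (\ref{eq:main}) fails. Then $n\geq6M+4$, and we can choose $\varepsilon'$ with
\[
\varepsilon<\varepsilon'<\frac{n-6M-3}{2n}.
\]
Say that an \emph{error} occurs at time $k$ if $|y_i(k)-x_a|>\varepsilon'$ for some $i$. All digraphs below have in-degrees and out-degrees at most one.

Setting (S3). In Theorem~\ref{thm:hide}, set the inputs outside $F$ first all to $0$ and then all to $1$. The two averages differ by more than $2\varepsilon'$, and $i_*$ has the same estimates in both executions. One of the two executions therefore has infinitely many errors.

Setting (S1). Take this execution. Some joint state of the agents occurs infinitely often. Choose two of its occurrences such that, between them, there is an error and the union digraph is strongly connected. Repeating the digraphs between these two times forever gives a jointly strongly connected digraph with infinitely many errors.

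Setting (S2). Define the \emph{profile} of a time interval as the set of all tuples $(x,q,q',\mathcal E,e)$ for which some digraphs on that interval lead from joint state $q$ to joint state $q'$ and have edge union $\mathcal E$, with the bit $e$ recording whether an error for the binary input $x$ occurs. There are finitely many profiles, and concatenation of intervals corresponds to an associative product of profiles.

We use the factorization forest theorem \cite{Sim90}: every word over a finite semigroup has a parse tree, of height bounded in terms of the semigroup, in which the children of any node with more than two children all have the same product. Apply it to the words of one-step profiles of time intervals. Let $h$ be the least integer such that intervals with trees of height at most $h$ have unbounded length. Those with lower trees have length at most some $g$. It follows that there are arbitrarily long sequences of consecutive intervals, called blocks, each of length at most $g$ and all with the same profile. By discarding initial blocks, we can make these sequences start arbitrarily late. Pass to a subfamily, with starting times $k_\nu\to\infty$ and numbers of blocks tending to infinity, in which the block profile and the profile of $[0,k_\nu)$ do not depend on $\nu$.

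Form an auxiliary algorithm that uses the rules of one prefix $[0,k_\nu)$ and then repeats the rules of one block forever. By the argument for (S3), it has infinitely many errors for some input on some recurrently strongly connected digraph. As for (S1), this execution contains a loop: after the prefix and some $\alpha$ blocks, there are $\lambda$ blocks that return to the same joint state, contain an error, and have a strongly connected union.

Since the profiles agree, for each large $\nu$ the original algorithm can imitate the prefix and the $\alpha$ blocks, and then imitate the loop repeatedly on an interval $I_\nu$. The number of repetitions tends to infinity with $\nu$. Select infinitely many $I_\nu$ that are separated from each other. Let $\mathcal G$ consist of the corresponding digraphs on these intervals, and of a directed ring at all other times. Then $\mathcal G$ is jointly strongly connected with period $2g\lambda$. With $k_0$ the start of $I_\nu$, a suitable past produces an error in the last repetition within $I_\nu$. Hence no $k_1$ satisfies Definition~\ref{def:cons}. \hfill$\blacksquare$

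We turn to Theorem~\ref{thm:hide}. Fix an algorithm, and let $n\geq6M+4$. The proof rests on three lemmas. The first lets us obtain the same symbol from an agent as often as we wish, although the agent knows the time and its out-degree.

Partition the agents into $N=\lfloor n/2\rfloor\geq3M+2$ \emph{units} of two agents, with one unit of three if $n$ is odd. All agents of a unit get the same binary input. Arrange each unit as a directed path, and call its first agent the \emph{head}. Put $t_0=-2$. We will choose times $t_1,t_2,\ldots$, called \emph{slots}, with $t_{j+1}\geq t_j+2$.

A \emph{schedule} either leaves a slot idle or assigns to it one event ``$v$ reads $u$'', for distinct units $u,v$. It defines a dynamic digraph. The path edges are present at all times, with two changes whenever $v$ reads $u$ in slot $j$:
\begin{itemize}
\item at time $t_j$, the edge leaving the head of $u$ is redirected to the head of $v$;
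\item at time $t_j+1$, an edge is added from the last agent of $v$ to the head of $v$.
\end{itemize}
All in-degrees and out-degrees are at most one, and heads always have out-degree one. If the reads that occur infinitely often form a strongly connected digraph on the units, then the dynamic digraph is recurrently strongly connected.

A \emph{record} of length $j$ for a unit consists of its input and one entry for each of the first $j$ slots: ``idle'', ``was read'', or ``read $a$'' with $a\in\Sigma$. The record determines the views of the unit's agents at time $t_{j+1}$. It therefore determines the symbol sent by the head at that time, which we call the \emph{display} of the record. Reading a unit means receiving its current display.

\begin{lem}\label{lem:slots}
The slots can be chosen so that appending ``idle'' or ``was read'' to a record never changes its display.
\end{lem}

\emph{Proof.} Start with $T_0=\{0,1,\ldots\}$, and suppose that $t_j$ and an infinite set $T_j$ have been chosen. At time $t_j+2$ the heads have finitely many possible views. For each such view, consider the symbols the head would send at the later times if it received nothing further. Choose an infinite set $T_{j+1}\subseteq T_j\cap[t_j+2,\infty)$ on which all these finitely many sequences are constant, and put $t_{j+1}=\min T_{j+1}$. Both $t_{j+1}$ and $t_{j+2}$ belong to $T_{j+1}$. If a unit does not read in slot $j+1$, its head receives nothing at times $t_j+2,\ldots,t_{j+2}-1$. It therefore sends the same symbol at $t_{j+1}$ and at $t_{j+2}$. \hfill$\blacksquare$

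Fix such slots. For $B\subseteq\Sigma$, a \emph{$B$-continuation} of a record is obtained by appending zero or more entries ``idle'', ``was read'', or ``read $a$'' with $a\in B$.

Next we find a set of symbols that can all be supplied at once, and that most units cannot leave. An \emph{experiment} on a set $H$ of units consists of inputs for $H$ and a finite sequence of slots. Each slot is idle, or contains a read within $H$, or contains a \emph{loose transmission}. In a loose transmission, one unit of $H$ gets the entry ``was read'' and no reader is specified. An experiment is \emph{rainbow} if the final displays of its units are pairwise distinct.

A \emph{follower} of an experiment is a unit outside $H$, with either input, that reads some of the loose transmissions, makes loose transmissions in some of the idle slots, and is otherwise idle. Adding a follower gives a larger experiment in which the records of $H$ are unchanged. Let $C(E)$ be the set of final displays of all possible followers of an experiment $E$. If $E'$ is obtained by appending slots to $E$, then $C(E)\subseteq C(E')$, because a follower can stay idle.

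Among all rainbow experiments, fix one, $E$, that maximizes $|H|$ and, subject to this, maximizes $|C(E)|$. Let $J$ be its length, let $S$ be its set of final displays, and put $A=C(E)$. Thus $|H|=|S|\leq M$. The unit of $H$ whose final display is $a$ is called the \emph{holder} of $a$.

\begin{lem}\label{lem:confine}
We have $\emptyset\neq A\subseteq S$, and the following hold.
\begin{description}
\item[(i)] Every $S$-continuation of the record of a follower of $E$ has its display in $A$.
\item[(ii)] If $u$ holds a symbol of $A$, then every $S$-continuation of its record in $E$ has its display in $S$.
\item[(iii)] Let $u$ hold a symbol of $S\setminus A$, and let $r\notin H$. Consider a schedule in whose first $J$ slots $u$ has its record from $E$ and $r$ is idle. Suppose that afterwards $u$ reads only symbols of $A$, from units other than $r$. Suppose also that each later read by $r$ gives either a symbol of $A$ from a unit other than $u$, or a symbol outside $S$ from $u$. Then $r$ displays only symbols of $A$ from slot $J$ on.
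\end{description}
\end{lem}

\emph{Proof.} Followers exist since $N>M$, so $A\neq\emptyset$. A follower with final display outside $S$ would give a rainbow experiment on $|H|+1$ units. Hence $A\subseteq S$. By the choice of $E$, moreover,
\begin{equation}\label{eq:max}
C(E')=A\quad\text{for every rainbow experiment $E'$ obtained by appending slots to $E$.}
\end{equation}

(i) Append one slot to $E$ for each entry of the continuation. For an entry ``read $a$'', let the holder of $a$ make a loose transmission. Leave the other slots idle. By Lemma~\ref{lem:slots} the resulting experiment is rainbow, and the continued record belongs to one of its followers. Apply (\ref{eq:max}).

(ii) Let $u$ hold $a\in A$, and add to $E$ a follower $w$ with final display $a$. Reproduce the continuation of $u$ in this larger experiment. Here $u$ reads $a$ from $w$, reads the other symbols from their holders, and makes a loose transmission for each entry ``was read''. The units other than $u$ keep displaying the symbols of $S$, each once. If $u$ ended with a display outside $S$, we would have a rainbow experiment on $|H|+1$ units.

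(iii) Fix $j\geq J$. If $r$ has read no symbol outside $S$ by slot $j$, use (i). Otherwise let $j'\leq j$ be the last slot in which it did so. Extend $E$ to length $j$ as follows.

Through slot $j'$, reproduce the record of $u$. Its reads are served by the holders of $A$, which are different from $u$, and its entries ``was read'' become loose transmissions. After slot $j'$, keep $u$ idle. In each slot in which $r$ reads a symbol of $A$, let the holder of that symbol make a loose transmission. Leave all other slots idle.

These instructions do not conflict, because $u$ and $r$ are active in the same slot only when $r$ reads a symbol outside $S$ from $u$. At the end, $u$ displays the symbol outside $S$ that it transmitted in slot $j'$, and the other holders have their original displays. So the experiment is rainbow. The record of $r$ belongs to one of its followers, and (\ref{eq:max}) applies. \hfill$\blacksquare$

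The holders cannot supply $A$ forever, since they too must read. We now shrink $A$ to a set that other units can regenerate. For a record $\rho$, let $R_B(\rho)$ be the set of displays of its $B$-continuations. This set is nonempty, and it can only shrink along $B$-continuations. Call $\rho$ \emph{$B$-settled} if $R_B(\rho')=R_B(\rho)$ for all its $B$-continuations $\rho'$. Every record has a $B$-settled $B$-continuation: take one that minimizes $|R_B|$.

\begin{lem}\label{lem:prepare}
Let $P$ be a set of at least $2|A|$ units outside $H$. There are sets
\[
A=B_0\supsetneq B_1\supsetneq\cdots\supsetneq B_L=B\neq\emptyset\qquad(L\geq0),
\]
distinct units $f_1,\ldots,f_L$ and $w_b,w_b'$ $(b\in B)$ in $P$, and records $\rho_v^\xi$ $(v\in P,\ \xi\in\{0,1\})$ of a common length, with the following properties.
\begin{description}
\item[(i)] The record $\rho_v^\xi$ is an $A$-continuation of the idle record of $v$ with length $J$ and input $\xi$. Records of different units never have non-idle entries in the same slot.
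\item[(ii)] $R_{B_{l-1}}(\rho_{f_l}^\xi)\subseteq B_l$ for $1\leq l\leq L$ and both values of $\xi$.
\item[(iii)] For each $w\in\{w_b,w_b'\}$ there is $\xi$ such that $\rho_w^\xi$ is $B$-settled and $b\in R_B(\rho_w^\xi)$.
\end{description}
\end{lem}

\emph{Proof.} We extend the records in steps. At the start of step $l$ we have a nonempty set $B_l$ and a set $P_l\subseteq P$ such that
\begin{equation}\label{eq:step}
|P_l|\geq2|B_l|,\qquad R_{B_l}(\rho_v^\xi)\subseteq B_l\quad(v\in P_l,\ \xi\in\{0,1\}).
\end{equation}
For $l=0$, take $P_0=P$ and the idle records of length $J$. Then (\ref{eq:step}) follows from Lemma~\ref{lem:confine}(i).

In step $l$, treat the units $v\in P_l$ one at a time. Replace both records of $v$ by $B_l$-settled $B_l$-continuations, and pad all records of all units in $P$ with idle entries to a common length. Padding keeps settled records settled. Then put
\[
O_v=R_{B_l}(\rho_v^0)\cup R_{B_l}(\rho_v^1),\qquad
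\Gamma(T)=\{v\in P_l:O_v\cap T\neq\emptyset\}\quad(T\subseteq B_l).
\]

Suppose first that $|\Gamma(T)|\geq2|T|$ for all $T\subseteq B_l$. Hall's theorem, applied to two copies of each symbol, gives distinct units $w_b,w_b'\in P_l$ whose sets $O_v$ contain $b$. We stop with $L=l$, and (iii) holds.

Otherwise choose $T$ with $|\Gamma(T)|\leq2|T|-1$. Then $T\neq\emptyset$. Also $T\neq B_l$, since $\Gamma(B_l)=P_l$. Put $B_{l+1}=B_l\setminus T$. The set $P_l\setminus\Gamma(T)$ has at least $2|B_{l+1}|+1$ units, and each of them has $O_v\subseteq B_{l+1}$. Choose one as $f_{l+1}$, which gives (ii), and let the others form $P_{l+1}$. Since $R_{B_{l+1}}\subseteq R_{B_l}$ for every record, (\ref{eq:step}) holds for $l+1$. The sets $B_l$ strictly decrease, so the process stops. Property (i) holds by construction. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:hide}.} We proceed in four steps.

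Step 1: Roles. Outside $H$, choose distinct units $o$ and $f_0$, and a \emph{relay} $r_u$ for each holder $u$ of a symbol in $S\setminus A$. Let $P$ consist of the remaining units outside $H$. Then
\[
|P|=N-|S|-2-|S\setminus A|\geq3M-2|S|+|A|\geq2|A|,
\]
so Lemma~\ref{lem:prepare} applies. Call $f_0,\ldots,f_L$ the \emph{filters}. Call $w_b,w_b'$ the \emph{suppliers} of $b$.

Give $H$ its inputs from $E$, give the suppliers their inputs from Lemma~\ref{lem:prepare}(iii), and give $o$ the input $0$. These are at most $3M+1$ units, and their at most $6M+3$ agents form $F$. Let $i_*$ be the head of $o$.

The agents outside $F$ may have arbitrary binary inputs. We have so far written as if the inputs within a unit were equal. To cover unequal inputs as well, let $\xi$ range over all binary input vectors of the unit, in records, in followers and in Lemma~\ref{lem:prepare}, and take $O_v$ to be the union over all $\xi$. The proofs of Lemmas~\ref{lem:slots}--\ref{lem:prepare} use only that there are finitely many values of $\xi$, so they are unchanged. Now fix any $x$ that extends the inputs on $F$.

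Step 2: Start-up. Run $E$, and let $f_0$ read all its loose transmissions. Thus $f_0$ is a follower of $E$. Next, realize for each $v\in P$ the record $\rho_v^\xi$ that matches its input. An entry ``read $a$'' is served by the holder of $a$, and for an entry ``was read'' the reader is $f_0$. By Lemma~\ref{lem:prepare}(i), there is at most one read per slot.

Finally, serving entries in the same way, take the suppliers one at a time through $B$-continuations after which each displays its own symbol. This is possible by Lemma~\ref{lem:prepare}(iii). No holder reads after slot $J$ during the start-up, so the holders keep their displays. The units of $P$ display only symbols of $A$, by Lemma~\ref{lem:confine}(i).

Step 3: Rounds. Suppose that every supplier displays its own symbol, and that one supplier $w$ then reads a symbol of $B$. Since its record is $B$-settled, some $B$-continuation makes it display its own symbol again. We can realize this continuation in the next slots. Every symbol of $B$ is displayed by a supplier other than $w$, and $f_0$ serves the entries ``was read''. We call this \emph{restoring} $w$. It does not change the displays of the other suppliers.

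Fix a supplier $w_*$, with symbol $b_*$. Repeat the following round forever.
\begin{enumerate}
\item The unit $o$ reads $w_*$, and in the next slot $f_0$ reads $o$.
\item Every unit other than $o$ and the suppliers reads $w_*$.
\item Every unit $u$ other than $o$, the suppliers and the filters is read once. The reader is $f_0$ if the display of $u$ is in $S$, and $r_u$ otherwise.
\item For $l=1,\ldots,L$ in order, $f_l$ reads $f_{l-1}$. Then $w_*$ reads $f_L$ and is restored.
\item For each supplier $w\neq w_*$, first $w$ reads $w_*$ and is restored, and then $w_*$ reads $w$ and is restored.
\end{enumerate}

We check, by induction over the slots, that the rounds are well defined. The units of $H$ read only $b_*\in A$. By Lemma~\ref{lem:confine}(ii), the holders of $A$ display only symbols of $S$. By Lemma~\ref{lem:confine}(iii), the relays display only symbols of $A$. The unit $o$ and the units of $P$ read only symbols of $A$, so they display only symbols of $A$, by Lemma~\ref{lem:confine}(i). Thus a relay is called for in item 3 only when one has been assigned.

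It follows that $f_0$ reads only symbols of $S$ after slot $J$, and so it displays only symbols of $B_0=A$. In the rounds, $f_l$ reads only $b_*$ and displays of $f_{l-1}$. By Lemma~\ref{lem:prepare}(ii) and induction on $l$, it displays only symbols of $B_l$. In particular, $f_L$ displays only symbols of $B$. Hence the suppliers read only symbols of $B$, and every restoration is possible.

Step 4: Conclusion. In each round, every unit other than $w_*$ reads $w_*$. The reads of the round also contain a path from every unit back to $w_*$. This path is direct for a supplier, and for any other unit it runs through the filters, possibly by way of a relay. There are finitely many possible reads, so those that occur infinitely often form a strongly connected digraph. The schedule therefore defines a recurrently strongly connected $\mathcal G^x$.

There are finitely many inputs $x$. Construct their schedules together, padding the start-up and each round with idle slots, so that corresponding rounds begin in the same slot. Padding changes no display and is a $B_l$-continuation for every $l$. The record of $o$ is then the same for all $x$: it reads $b_*$ in the first slot of each round, is read in the second, and is otherwise idle. Hence $i_*$ has the same view for all $x$. \hfill$\blacksquare$

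\section{Numerical Example}\label{sec:example}

Take $n=4$ and $x=(1,1,0,1)$, so that $x_a=3/4$. The algorithm of Section~\ref{sec:alg} uses $14$ symbols. The topology affects when tokens are issued, but not their bits. On every recurrently strongly connected digraph, the values at the ends of the first stages are therefore as follows.

\begin{center}
\begin{tabular}{c|c|c|c}
stage $m$ & $\delta$ & surpluses & common estimate\\ \hline
0 & $1$ & $(0,\,0,\,2,\,1)$ & $0$\\
1 & $1/2$ & $(0,\,0,\,1/2,\,1/2)$ & $1/2$\\
2 & $1/4$ & $(0,\,0,\,1/2,\,1/2)$ & $1/2$\\
3 & $1/8$ & $(0,\,0,\,1/8,\,3/8)$ & $5/8$\\
4 & $1/16$ & $(0,\,0,\,1/8,\,1/8)$ & $11/16$
\end{tabular}
\end{center}

Each row satisfies (\ref{eq:inv}). The finite-state version stops after stage $4$ and reports $\lceil4\cdot11/16\rceil/4=3/4$.

For the lower bound, suppose that messages are one byte long, so that $M=256$, and that $n=10^5$. In each of (S1)--(S3), no algorithm can guarantee an asymptotic error of $0.49$ for binary inputs. For the same network, messages of $19$ bits give the exact average.

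\section{Conclusions}\label{sec:concl}

For deterministic agents on unlabeled links, the data rate of average consensus is $\log_2n+O(1)$ in each of the settings (S1)--(S3), for every fixed accuracy $0<\varepsilon<1/2$, and also for exact averaging of binary inputs. Below this rate, suitable topology changes hide all but $O(M)$ of the inputs from one agent, and a surplus-based algorithm attains it. Three questions remain open here. One is whether the bound persists when receivers are told the sender's identity at no cost. Another is whether it persists on bidirectional networks. The third is whether uniform convergence alone forces it when memory is unrestricted.

\end{document}
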